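\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Revenue Maximization for an Uninformed Mediator:\\ A Short Proof by Rescaling Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer and a seller can trade only through a mediator, who knows neither player's type and cannot make them participate. The types are independent, with positive densities on compact intervals. The buyer's valuation is affine and increasing in the buyer's type, and the seller's reserve price is proportional to the item's quality. Fan and Shen showed that, under a regularity condition, an explicit threshold mechanism maximizes the mediator's revenue.

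We give a short proof of this theorem. The upper bound comes from one kind of deviation: a player at quantile $u$ imitates quantile $u/c$, and stays out if $u>c$. This multiplies the player's expected transfer by exactly $c$, so the revenue can be bounded without an envelope formula or a characterization of feasible mechanisms. The same argument proves their ironed mechanism optimal for irregular instances, provided the reserve price is not identically zero. When it is identically zero, we show that this extension can fail, and we give the optimal mechanism.
\end{abstract}

\section{Introduction}
Suppose that the owner of an item knows its quality, and a potential buyer knows how much they would enjoy an item of each quality. Neither can tell alone whether a sale is worthwhile. A mediator, such as a broker or an online platform, can talk to each of them in private, propose a trade, and keep the difference between the two prices. Either player may turn the proposal down. How should the mediator run this conversation?

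\citet{FS} answer this question. Their main result (Theorem~2 of that paper) says that, for a regular instance, the mediator should propose a trade exactly when the buyer's virtual value reaches a suitably normalized virtual cost of the seller. Their Theorem~3 extends the rule to irregular instances by ironing.

Their proof follows \citet{M81}. It derives an envelope formula for each player, characterizes all feasible mechanisms, and computes the revenue of every one of them. Ironing then takes a second computation on each side of the market. Optimality, however, only requires an upper bound on revenue and one mechanism that meets it. In this paper we obtain the bound directly from the incentive constraints.

\subsection{Our Contributions}
Rank a player's types by a uniform quantile $u\in(0,1]$, with the type most eager to trade first. Fix $c\in(0,1)$. Let quantile $u$ behave like quantile $u/c$ if $u\le c$, and stay out otherwise. With probability $1-c$ this player is absent. Conditional on being present, they behave exactly like a player drawn from the prior. Their expected payment is therefore $c$ times what it was, \emph{whatever the payment rule is}. Since the deviation is unprofitable, the fraction $1-c$ of the payment that it saves is at most the value that it gives up. As $c\to1$, this becomes the virtual value bound.

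Lemma~\ref{lem:rescale} carries out this argument in one display. It applies unchanged to the buyer and to the seller, with or without ironing. To see that the bound is attained, we view the mechanism as offering each player a posted price. We obtain:
\begin{itemize}
\item the main theorem of \citet{FS}, with the same hypotheses and payment formulas, and with optimality among all protocols with voluntary participation (Theorem~\ref{thm:regular});
\item its extension to irregular instances (Theorem~\ref{thm:general}). This is their Theorem~3 when the reserve price is not identically zero, and a correction of it otherwise (Fact~\ref{fact:zero}).
\end{itemize}
No result from mechanism design is assumed.

\subsection{Additional Related Works}
\paragraph{Bilateral trade.} \citet{MS83} solve the broker's problem for regular private values, which is the case $v(t,q)=t$, $r(q)=q$ of the model below. Virtual values, ironing, critical-value payments, and the derivation of monotonicity by adding two incentive constraints all appear in \citet{M81}, and we use them here. The inequality in Lemma~\ref{lem:rescale} is also essentially Myerson's. Our contribution is its proof.

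\paragraph{Proofs of the revenue bound.} \citet{BR89} interpret virtual values as marginal revenues in quantile space. The shortest earlier proofs we know build on this by treating a monotone allocation rule as a mixture of posted prices \citep{AFHH13,H16}. \citet{A26} studies ironing through the closely related inverse allocation. These arguments rely on the payment identity to pass from allocations to revenue. \citet{BOT26} replace that identity by an upper bound, which they derive from a one-sided envelope theorem. Closest to our proof is the duality argument of \citet{CDW16} for finite type spaces, which sums the constraints between adjacent types with quantiles as weights and irons by modifying the dual solution. Our deviation is a counterpart of those weights for a continuum of types.

\paragraph{Arguments by deviation.} \citet{BBM17} bound the revenue of a first-price auction using a one-parameter family of deviations. Changes of report that preserve the type distribution are used by \citet{HL10} to iron allocation rules. Our deviation is in the spirit of both ideas. We know of no earlier use of it to prove the virtual value bound.

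\section{Preliminaries}
The model is that of \citet{FS}. The buyer's type $t\in T=[t_1,t_2]$ and the seller's type $q\in Q=[q_1,q_2]$ are independent. Their distributions $F$ and $G$ have strictly positive densities $f$ and $g$. The buyer's valuation and the seller's reserve price are
\[
v(t,q)=\alpha_1(q)\,t+\alpha_2(q)\qquad\text{and}\qquad r(q)=kq,
\]
where $\alpha_1>0$ and $k\ge0$. We use the formula for $v$ with any real first argument. Utilities are quasi-linear. So that expectations exist, $\alpha_1$ and $\alpha_2$ are $G$-integrable, and mechanisms and strategies are measurable. We write $\E_t$ and $\E_q$ for expectations over one type, $\E$ for the expectation over both, and $z^+=\max\{z,0\}$.

\section{Mechanism Space}
\begin{definition}[Protocol]
A protocol is an extensive-form game between the two players, in which the mediator's moves follow rules announced in advance. The rules may depend on the players' actions but not otherwise on their types. Each terminal history specifies whether trade occurs, the buyer's total payment and the seller's total receipt. After learning their type, a player may stay out, in which case they neither trade nor make or receive a transfer.
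\end{definition}

This includes the multi-round protocols of \citet{FS}, with the option of staying out expressing their individual rationality requirement. The solution concept is perfect Bayesian equilibrium (PBE): play is optimal at every information set, and beliefs follow Bayes' rule wherever it applies. Each type's expected transfer is taken to be finite.

\begin{definition}[Direct mechanism]
In a direct mechanism $(\pi,P_b,P_s)$, the players privately report $t$ and $q$, and the mediator proposes a trade with probability $\pi(t,q)$. If both accept, the item changes hands, the buyer pays $P_b(t)$ and the seller receives $P_s(q)$. Otherwise nothing happens.
\end{definition}

A direct mechanism is \emph{optimal} if reporting truthfully and then accepting is PBE play, and no PBE of any protocol gives the mediator a higher expected revenue.

\section{Problem Analysis}\label{sec:analysis}
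We summarize play by its \emph{outcome} $(\pi,X,Y)$. Here $\pi(t,q)$ is the probability of trade, $X(t)$ is the expected payment of buyer $t$, and $Y(q)$ is the expected receipt of seller $q$. The revenue is $\Rev=\E[X]-\E[Y]$. The outcome of a direct mechanism, under truthful reports and acceptance, has $X(t)=P_b(t)\,\E_q[\pi(t,q)]$ and $Y(q)=P_s(q)\,\E_t[\pi(t,q)]$.

Relative to staying out, a buyer $t$ who behaves like $t'$ and a seller $q$ who behaves like $q'$ gain
\[
U_b(t';t)=\E_q[\pi(t',q)\,v(t,q)]-X(t'),\qquad
SU(q';q)=Y(q')-kq\,\E_t[\pi(t,q')].
\]
An outcome is \emph{feasible} if, for all $t,t'\in T$ and $q,q'\in Q$,
\begin{equation}\label{eq:feasible}
U_b(t;t)\ge\max\{0,U_b(t';t)\},\qquad SU(q;q)\ge\max\{0,SU(q';q)\}.
\end{equation}
For direct mechanisms, these are exactly the constraints of the mathematical program of \citet{FS}. The next lemma is the usual imitation argument, which we spell out in Appendix~\ref{app:game}.

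\begin{lemma}\label{lem:game}
The outcome of any PBE of any protocol is feasible. Conversely, if a direct mechanism has a feasible outcome, then reporting truthfully and accepting is PBE play, for a suitable choice of prices at the types that trade with probability zero.
\end{lemma}

It therefore suffices to find a direct mechanism that maximizes $\Rev$ among feasible outcomes.

\section{The Optimal Mechanism}
\begin{definition}[Regularity]
Let
\[
\psi(t)=t-\frac{1-F(t)}{f(t)},\qquad
\varphi(q)=\frac{k\bigl(q+G(q)/g(q)\bigr)-\alpha_2(q)}{\alpha_1(q)}.
\]
An instance is regular if $\psi$ and $\varphi$ are non-decreasing.
\end{definition}

\begin{definition}[Threshold mechanism]
Given functions $\lambda$ on $T$ and $\eta$ on $Q$, the direct mechanism $\mathcal M(\lambda,\eta)$ has $\pi^*(t,q)=1$ if $\lambda(t)\ge\eta(q)$, and $\pi^*(t,q)=0$ otherwise. Its prices are
\begin{align}
P_b^*(t)&=\frac{\E_q\bigl[\pi^*(t,q)\,v(t,q)-\alpha_1(q)\int_{t_1}^{t}\pi^*(y,q)\dd y\bigr]}{\E_q[\pi^*(t,q)]},\label{eq:Pb}\\
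P_s^*(q)&=\frac{\E_t\bigl[\pi^*(t,q)\,kq+k\int_{q}^{q_2}\pi^*(t,y)\dd y\bigr]}{\E_t[\pi^*(t,q)]}.\label{eq:Ps}
\end{align}
Where a denominator vanishes, the price does not affect the outcome and is chosen as in Lemma~\ref{lem:game}.
\end{definition}

\begin{theorem}[\citealp{FS}]\label{thm:regular}
For every regular instance, $\mathcal M(\psi,\varphi)$ is optimal.
\end{theorem}

\begin{example}
In the example of \citet{FS}, both types are uniform on $[1,2]$, $v(t,q)=qt$ and $k=3/2$. Then $\psi(t)=2t-2$ and $\varphi(q)=3-\frac{3}{2q}$, so trade occurs when $t\ge\frac52-\frac{3}{4q}$. A buyer at this cutoff values the item at $\frac52q-\frac34$. For $t>7/4$, the price $P_b^*(t)=\frac12+\frac{15}{40-16t}$ is the average of that value over the qualities $q\in[1,\frac{3}{10-4t}]$ that $t$ buys. Equation~\eqref{eq:posted} below shows that the prices in Theorem~\ref{thm:regular} always have this form.
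\end{example}

We now prove the theorem. The main step concerns a single player, whose quantile $u$ has value $V(u)$ per unit, receives $x(u)$ units and pays $p(u)$. Quantiles above $1$ stand for staying out.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $V$ be bounded and strictly decreasing on $(0,1]$. Let $x$ and $p$ be measurable functions on $(0,\infty)$ that vanish on $(1,\infty)$, with $x$ bounded and non-negative. Suppose that
\begin{equation}\label{eq:ic}
p(u)-p(u')\le V(u)\,\bigl(x(u)-x(u')\bigr)\qquad\text{for all }u\in(0,1],\ u'>0.
\end{equation}
If $m$ is integrable and $uV(u)\le\int_0^u m$ for all $u\in(0,1]$, then $\int_0^1p\le\int_0^1 m\,x$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:ic} to two quantiles in both orders shows that $p$ is bounded and $x$ is non-increasing. Fix $c\in(0,1)$. Take $u'=u/c$ in \eqref{eq:ic}, bound $V(u)$ by $\frac1u\int_0^um$, and integrate:
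\begin{align*}
(1-c)\int_0^1p=\int_0^1\bigl(p(u)-p(u/c)\bigr)\dd u
&\le\int_0^1\!\int_0^u m(s)\,\frac{x(u)-x(u/c)}{u}\dd s\dd u\\
&=\int_0^1 m(s)\int_s^{s/c}\frac{x(u)}{u}\dd u\dd s .
\end{align*}
The last step exchanges the integrals and uses the invariance of $\mathrm du/u$ under scaling. The exchange is valid because $x(u)-x(u/c)\ge0$ and the final inner integral is bounded: it lies between $x(s/c)\ln\frac1c$ and $x(s)\ln\frac1c$. Now divide by $1-c$ and let $c\uparrow1$. Since a monotone function is continuous almost everywhere, dominated convergence gives the limit $\int_0^1m\,x$ on the right.
\end{proof}

In our market, the hypothesis on $m$ becomes the following pair of conditions on $\lambda$ and $\eta$, in which the integrands are required to be integrable:
\begin{align}
y\,(1-F(y))&\le\int_y^{t_2}\lambda(t)\dd F(t) &&\text{for all }y\in T,\tag{B}\label{eq:B}\\
k\,y\,G(y)&\ge\int_{q_1}^{y}v(\eta(q),q)\dd G(q) &&\text{for all }y\in Q.\tag{S}\label{eq:S}
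\end{align}

\begin{lemma}[Upper bound]\label{lem:upper}
Assume \eqref{eq:B} and \eqref{eq:S}, and assume $\eta=\varphi$ if $k=0$. Then every feasible outcome has $\Rev\le\E[\alpha_1(q)(\lambda(t)-\eta(q))^+]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rescale} to each player as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
 & u & V & x & p & m\\ \hline
\text{buyer } t & 1-F(t) & t & \E_q[\alpha_1\pi] & X(t)-\E_q[\alpha_2\pi] & \lambda(t)\\
\text{seller } q & G(q) & -kq & \E_t[\pi] & -Y(q) & -v(\eta(q),q)
\end{array}
\]
In each row, \eqref{eq:ic} is that player's constraint in \eqref{eq:feasible}, and the hypothesis on $m$ is \eqref{eq:B} or \eqref{eq:S}. We obtain
\begin{equation}\label{eq:two}
\E[X]\le\E[\pi\,v(\lambda(t),q)],\qquad \E[Y]\ge\E[\pi\,v(\eta(q),q)].
\end{equation}
(If $k=0$, the seller's inequality needs no lemma, since $Y\ge0=v(\varphi(q),q)$.) Subtracting gives $\Rev\le\E[\pi\,\alpha_1(\lambda-\eta)]\le\E[\alpha_1(\lambda-\eta)^+]$.
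\end{proof}

For non-decreasing $\lambda$ and $\eta$, define the cutoffs
\[
\hat t(q)=\inf\{t:\lambda(t)\ge\eta(q)\},\qquad \hat q(t)=\sup\{q:\lambda(t)\ge\eta(q)\},
\]
with $\inf\emptyset=t_2$ and $\sup\emptyset=q_1$.

\begin{lemma}[Attainment]\label{lem:attain}
Let $\lambda$ and $\eta$ be non-decreasing. Assume that \eqref{eq:B} holds with equality at every $\hat t(q)$, and \eqref{eq:S} with equality at every $\hat q(t)$. Then the outcome of $\mathcal M(\lambda,\eta)$ is feasible and has $\Rev=\E[\alpha_1(\lambda-\eta)^+]$.
\end{lemma}

\begin{proof}
The rule $\pi^*$ steps from $0$ to $1$ at $t=\hat t(q)$, and from $1$ to $0$ at $q=\hat q(t)$. So the inner integrals in \eqref{eq:Pb} and \eqref{eq:Ps} equal $\pi^*(t,q)(t-\hat t(q))$ and $\pi^*(t,q)(\hat q(t)-q)$, and
\begin{equation}\label{eq:posted}
X(t)=\E_q\bigl[\pi^*(t,q)\,v(\hat t(q),q)\bigr],\qquad Y(q)=\E_t\bigl[\pi^*(t,q)\,k\hat q(t)\bigr].
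\end{equation}
Consequently,
\[
U_b(t';t)=\E_q\bigl[\pi^*(t',q)\,\alpha_1(q)(t-\hat t(q))\bigr],\qquad
SU(q';q)=\E_t\bigl[\pi^*(t,q')\,k(\hat q(t)-q)\bigr].
\]
A truthful report keeps all the positive terms and none of the negative ones, which proves \eqref{eq:feasible}.

Equality in \eqref{eq:B} at $\hat t(q)$ says that $\E_t[\pi^*\,\hat t(q)]=\E_t[\pi^*\lambda(t)]$. Equality in \eqref{eq:S} at $\hat q(t)$ says that $\E_q[\pi^*\,k\hat q(t)]=\E_q[\pi^*\,v(\eta(q),q)]$. By \eqref{eq:posted}, both parts of \eqref{eq:two} hold with equality. Hence $\Rev=\E[\pi^*\alpha_1(\lambda-\eta)]=\E[\alpha_1(\lambda-\eta)^+]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
For $(\lambda,\eta)=(\psi,\varphi)$, conditions \eqref{eq:B} and \eqref{eq:S} are identities. Indeed, their left sides are absolutely continuous, vanish at $t_2$ and $q_1$ respectively, and have derivatives $-\psi(y)f(y)$ and $v(\varphi(y),y)g(y)$. By regularity and Lemma~\ref{lem:attain}, $\mathcal M(\psi,\varphi)$ is feasible and meets the bound of Lemma~\ref{lem:upper}.
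\end{proof}

\section{The Optimal Mechanism in General Cases}\label{sec:general}
Lemmas~\ref{lem:upper} and~\ref{lem:attain} allow slack in \eqref{eq:B} and \eqref{eq:S} away from the cutoffs. Irregular instances therefore need no further analysis of incentives.

\begin{definition}[Ironing]
Let $W$ be continuous and strictly increasing on $[y_1,y_2]$, with $W(y_1)=0$, and let $h$ be $W$-integrable. Define $H$ by $H(W(y))=\int_{y_1}^yh\dd W$, and let $L$ be the greatest convex function below $H$. The ironed function is $\bar h(y)=L'(W(y))$. We use the right derivative, except at $y_2$, where we use the left one. Infinite values are allowed at the two endpoints.
\end{definition}

Following \citet{FS}, we form $\bar\psi$ using $W=F$, and $\bar\varphi$ using $W(y)=\int_{q_1}^y\alpha_1\dd G$.

\begin{theorem}\label{thm:general}
Consider any instance, regular or not. If $k>0$, then $\mathcal M(\bar\psi,\bar\varphi)$ is optimal. If $k=0$, then $\mathcal M(\bar\psi,\varphi)$ is optimal.
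\end{theorem}

\begin{proof}
The convex hull $L$ is continuous, agrees with $H$ at both endpoints, and is affine near every point where $L<H$ (see Appendix~\ref{app:hull}). Thus $\bar h$ is non-decreasing and $W$-integrable, and the gap
\[
\Delta_h(y)=\int_{y_1}^y(h-\bar h)\dd W=(H-L)(W(y))
\]
is non-negative. It is positive only at interior points near which $\bar h$ is constant.

Let $k>0$. Conditions \eqref{eq:B} and \eqref{eq:S} are identities for $(\psi,\varphi)$, so for $(\bar\psi,\bar\varphi)$ they hold with slack $\Delta_\psi(y)$ and $\Delta_\varphi(y)$. A threshold function cannot be constant near an interior cutoff, because $\pi^*$ changes there. The slack therefore vanishes at every cutoff, and Lemmas~\ref{lem:upper} and~\ref{lem:attain} apply.

Let $k=0$, and take $(\lambda,\eta)=(\bar\psi,\varphi)$. Lemma~\ref{lem:upper} applies. So does the buyer's half of the proof of Lemma~\ref{lem:attain}, which does not use the monotonicity of $\eta$. The seller's half is trivial, since $Y$, $SU$ and $v(\varphi(q),q)$ are all identically zero.
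\end{proof}

\section{Discussion}
The earlier proofs for continuous types cited above first determine, or bound, what \emph{each type} pays in an arbitrary feasible mechanism. They then average over types, and finally compare the result with its ironed version. Lemma~\ref{lem:rescale} bounds the \emph{average} payment from the start, and does so directly in terms of the ironed function. We never differentiate a utility function, recover one from its derivative, or integrate against the increments of an allocation rule. The converse half of the usual characterization is not needed either, because feasibility can be read off from \eqref{eq:posted}.

The lemma also shows where ironing is justified. It needs a monotone allocation, and incentives force monotonicity only because $V$ is strictly decreasing. For the seller this requires $k>0$. Theorem~3 of \citet{FS} is stated for all $k\ge0$, and the case distinction in our Theorem~\ref{thm:general} cannot be removed.

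\begin{fact}\label{fact:zero}
There is an irregular instance with $k=0$ in which $\mathcal M(\bar\psi,\bar\varphi)$ is not optimal.
\end{fact}

Let both types be uniform on $[0,1]$, and let $v(t,q)=t+q$. Then $\bar\psi(t)=2t-1$, $\varphi(q)=-q$ and $\bar\varphi\equiv-\frac12$. The mechanism $\mathcal M(\bar\psi,\bar\varphi)$ sells to the types $t\ge\frac14$ at price $\frac34$, pays the seller nothing, and earns $\frac9{16}$. The mechanism $\mathcal M(\bar\psi,\varphi)$ earns
\[
\E[(2t-1+q)^+]=\int_0^1\frac{(1+q)^2}{4}\dd q=\frac7{12}>\frac9{16}.
\]
A seller who does not value the item is willing to reveal its quality for free, and ironing discards that information. Theorem~\ref{thm:regular} is unaffected and holds for all $k\ge0$.

\section{Conclusion}
We proved the main theorem of \citet{FS} from a rescaling of quantiles, which bounds the revenue, and a posted-price reading of the payments, which shows that the bound is met. The same two steps cover irregular instances, where the seller's threshold function should be ironed when $k>0$ and left as it is when $k=0$.

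\appendix
\section*{Appendix}
\section{Omitted Proofs in Section~\ref{sec:analysis}}\label{app:game}
\begin{proof}[Proof of Lemma~\ref{lem:game}]
We argue for the buyer; the seller is treated in the same way. In any protocol, type $t$ can stay out or copy the equilibrium strategy of type $t'$. The types are independent, and the rules depend only on actions, so these options yield $0$ and $U_b(t';t)$. Neither exceeds the equilibrium payoff $U_b(t;t)$.

Conversely, take a direct mechanism with a feasible outcome, and let the seller report truthfully and accept. By reporting $t'$, type $t$ earns $U_b(t';t)$ if they accept a proposal and $0$ if they refuse. By \eqref{eq:feasible}, reporting $t$ and accepting is best. After a truthful report, a proposal of positive probability has conditional value $U_b(t;t)/\E_q[\pi(t,q)]\ge0$, so accepting remains optimal. After a false report, let the buyer take the better decision under their posterior, or under any belief if Bayes' rule does not apply.

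Finally, a proposal may be possible after the truthful report $t$ and yet have probability zero. Beliefs are then unrestricted. Concentrate the belief on some $q$ with $\pi(t,q)>0$ and set $P_b(t)=v(t,q)$, so that accepting is optimal. For a seller in this position, set $P_s(q)=kq$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:general}}\label{app:hull}
For completeness, we check the standard properties of the greatest convex function $L$ below a continuous function $H$ on $[0,\bar w]$. For each $\varepsilon>0$, the line $H(0)-\varepsilon-Kw$ lies below $H$ when $K$ is large, and hence below $L$. Since $L\le H$, it follows that $L(0)=H(0)$ and that $L$ is continuous at $0$. The same holds at $\bar w$. Being convex and continuous, $L$ is an indefinite integral of its right derivative.

If $L(w)<H(w)$, then by continuity the chord of $L$ over a small interval around $w$ stays below $H$. Replacing $L$ by this chord gives a convex function between $L$ and $H$, which must equal $L$. So $L$ is affine near $w$.

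\end{document}
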